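# A Three-Point Proof of the Characterization of K-means Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

K-means with mean centroids cannot be run with an arbitrary proximity function, since updating a centroid may raise the objective. Wu, Xiong, Chen and Zhou stated that the sufficiently smooth proximity functions on $\mathbb{R}^d$ for which this never happens are exactly those generated by a differentiable convex function. We give a short, self-contained proof in every dimension, for all non-negative functions that vanish on the diagonal and are differentiable in the data point. It compares two clusters of three points that have one point in common. It uses no derivative in the centroid, no second derivative and no integral. The same argument shows that differentiability in the data point can be replaced by continuity in each variable.

## 1. Introduction

K-means alternates between assigning points to centroids and replacing each centroid by the mean of its cluster. The procedure is a descent method only if the proximity function $F(x,y)$, between a point $x$ and a centroid $y$, is compatible with taking means. Wu, Xiong, Chen and Zhou [13] identified the compatible functions. Their main result, Theorem 2 of [13], concerns a non-negative $F$ on $\mathbb{R}^d\times\mathbb{R}^d$ such that

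1. $F(x,x)=0$ for all $x$;
2. $F$ and $F_x$ are continuous;
3. $F_y$ is continuously differentiable in $x$.

It says that such an $F$ fits K-means if and only if there is a differentiable convex $\phi$ with

$$F(x,y)=\phi(x)-\phi(y)-(x-y)^t\nabla\phi(y). \tag{1}$$

The proof in [13] is written for $d=1$ only. Condition 1 is printed there as $F(x,x)=0$ for $d=1$ and as $F(x,x)\ge 0$ for general $d$. The latter is a misprint, since $F\equiv 1$ would then be a counterexample. We prove the intended statement, and also determine what holds under the printed condition.

The difficulty lies in necessity. The usual proofs differentiate in the centroid, determine the form of $F_y$, and integrate back. The known alternative without derivatives uses convex analysis on a space of probability distributions [7].

In this paper, we replace both by one comparison of two small clusters. Adding a common point to two pairs lets us place their means where we need them, and this point cancels when the two costs are subtracted. The resulting inequality shows that $F(x,0)-F(x,y)$ is affine in $x$, and (1) follows with $\phi(x)=F(x,0)$. The argument is the same for every $d$. It never uses condition 3, and from condition 2 it needs only differentiability in $x$.

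In addition, we show that conditions 2 and 3 can both be replaced by continuity in each variable. Characterizations without differentiability are already known [7], so our contribution is the simplicity of the proof.

## 2. The K-means Distance

This section contains the complete proof of the characterization.

A cluster is a finite non-empty list $C=\{x_1,\dots,x_n\}$ of points of $\mathbb{R}^d$, with mean $\bar x$. Its **cost** at a centroid $y$ is
$$J_C(y)=\sum_{i=1}^n F(x_i,y).$$
The K-means objective is the total cost of the $K$ clusters at their centroids. The **assignment phase** sends each point $x$ to a centroid $y$ with the least $F(x,y)$. The **update phase** moves the centroid of each non-empty cluster to its mean. We use the two notions of [13].

**Definition 1** *$F$ fits K-means if neither phase ever increases the objective, whatever the data, $K$ and the initial centroids.*

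**Definition 2** *$F$ is a K-means distance if (1) holds for some differentiable convex $\phi:\mathbb{R}^d\to\mathbb{R}$.*

We first restate Definition 1 for a single cluster. This is Lemma 1 of [13], and we include its proof.

**Lemma 1** *$F$ fits K-means if and only if $J_C(\bar x)\le J_C(y)$ for every cluster $C$ and every $y$.*

**Proof:** The assignment phase never increases the objective, and the inequality guarantees the same for the update phase, cluster by cluster. Conversely, run K-means on $C$ with $K=1$ and initial centroid $y$. □

**Theorem 1** *Let $F:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$ be non-negative, with $F(x,x)=0$ for all $x$, and differentiable in $x$ for each fixed $y$. Then $F$ fits K-means if and only if it is a K-means distance.*

**Proof:** We begin with sufficiency. By (1), $F(x,y)-F(x,\bar x)$ is affine in $x$, so its average over $C$ is its value at $\bar x$. Hence $J_C(y)-J_C(\bar x)=nF(\bar x,y)\ge0$.

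For necessity, fix $a,b\in\mathbb{R}^d$ and put
$$G(y,u)=F(a,y)+F(b,y)-F(a+b,y)-F(u,y).$$
Given $y$ and $h$, let $w=3y-a-b$. Then
$$A=\{a,\ b,\ w\}\ \text{ has mean } y,\qquad B=\{a+b,\ 3h,\ w\}\ \text{ has mean } y+h .$$
Moving the centroid from $y$ to $y+h$ therefore cannot lower $J_A$ and cannot raise $J_B$. The point $w$ cancels in $J_A-J_B=G(\cdot,3h)$, so

$$G(y,3h)\le G(y+h,3h)\qquad\text{for all } y,h. \tag{2}$$

For any $y,z$, applying (2) $N$ times with $h=(z-y)/N$ gives $G(y,3h)\le G(z,3h)$. As $N\to\infty$, continuity in $x$ gives $G(y,0)\le G(z,0)$. Since $y$ and $z$ are arbitrary, $G(\cdot,0)$ is constant.

Now put $\phi(x)=F(x,0)$ and $\ell_y(x)=\phi(x)-F(x,y)$. The equality $G(y,0)=G(0,0)$ reads

$$\ell_y(a+b)+\ell_y(0)=\ell_y(a)+\ell_y(b)\qquad\text{for all } a,b. \tag{3}$$

Differentiating in $b$ at $0$ gives $\nabla\ell_y(a)=\nabla\ell_y(0)$, so $\ell_y$ is affine. The function $\phi-\ell_y=F(\cdot,y)$ attains its minimum $0$ at $y$. Hence $\ell_y$ has the same value and gradient as $\phi$ at $y$, which is (1). Finally, $\phi=\max_y\ell_y$ is a maximum of affine functions, so it is convex. □

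**Remark:** Conditions 1 and 2 imply the hypotheses of Theorem 1. Theorems 1 and 2 of [13] are therefore both proved.

**Remark:** If $F_y$ exists, as it does in [13], even the limit can be skipped. Take $h=0$. Then $J_A$ and $J_B$ are both minimized at $y$, so their difference $G(\cdot,0)$ has zero gradient at $y$. This holds for every $y$, so $G(\cdot,0)$ is constant, and (3) follows.

**Remark:** We allow repeated points in a cluster. If $F$ is continuous in $x$, forbidding them changes nothing. Choose distinct vectors $v_i$ with sum $0$. For small $\varepsilon>0$ the points $x_i+\varepsilon v_i$ are distinct and have mean $\bar x$, and the inequality of Lemma 1 passes to the limit $\varepsilon\to0$.

## 3. The Smoothness Assumptions

Here we record what the same proof gives under weaker hypotheses. Theorem 1 does not depend on this section.

### 3.1 The Continuous Case

**Theorem 2** *Let $F:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$ be non-negative, with $F(x,x)=0$ for all $x$, and continuous in $x$ for each fixed $y$. Then $F$ fits K-means if and only if there are a convex $\phi:\mathbb{R}^d\to\mathbb{R}$ and a map $s:\mathbb{R}^d\to\mathbb{R}^d$ such that*

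$$F(x,y)=\phi(x)-\phi(y)-(x-y)^t s(y). \tag{4}$$

*If such an $F$ fits K-means and is also continuous in $y$ for each fixed $x$, then it is a K-means distance.*

**Proof:** Sufficiency is proved as in Theorem 1. For necessity, the derivation of (3) used only continuity in $x$. By (3), $\ell_y-\ell_y(0)$ is additive, hence linear over $\mathbb{Q}$, hence linear by continuity. Call its gradient $s(y)$. Since $\ell_y(y)=\phi(y)$, we obtain (4), and $\phi=\max_y\ell_y$ is again convex.

Suppose that $F$ is also continuous in $y$. Then so is each coordinate $s_j(y)=\ell_y(e_j)-\ell_y(0)$, where $e_j$ is the $j$th unit vector. By (4), as $x\to y$,
$$0\le F(x,y)\le F(x,y)+F(y,x)=(x-y)^t\big(s(x)-s(y)\big)=o(\|x-y\|).$$
Together with (4), this says that $\phi$ is differentiable at $y$ with gradient $s(y)$. □

The next statement covers the condition $F(x,x)\ge0$ printed in [13].

**Corollary 1** *A continuous $F:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$ fits K-means if and only if $F(x,y)-F(x,x)$ is a K-means distance.*

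**Proof:** Subtracting $F(x,x)$ does not affect the inequality of Lemma 1. The difference is continuous and vanishes on the diagonal. It is non-negative if $F$ fits K-means, by Lemma 1 with $n=1$. It is also non-negative if it is a K-means distance, because a convex function lies above its tangents. Theorem 2 now gives both directions. □

**Example 1** *Let $\phi(x)=\|x\|$, with $s(y)=y/\|y\|$ for $y\ne0$ and $s(0)=0$. Then (4) is the cosine distance $\|x\|-x^ts(y)$ of [13]. This $\phi$ is not differentiable at the origin, but the first part of Theorem 2 applies.*

### 3.2 The Limits of the Argument

Two examples with $d=1$ show that the remaining ingredients cannot simply be dropped.

**Example 2** *Clusters of two points do not suffice. For $F(x,y)=(x-y)^4$, the cost of a pair is convex and symmetric about its mean, so it is minimized there. However, $\{0,0,3\}$ costs $18$ at its mean $1$ and only $243/16$ at $3/2$.*

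**Example 3** *Some regularity in $x$ is needed. Let $L:\mathbb{R}\to\mathbb{R}$ be additive and discontinuous [2], and let $F(x,y)=(L(x)-L(y))^2$. Since $L(\bar x)$ is the mean of the $L(x_i)$, this $F$ fits K-means. It is discontinuous in $x$, so it does not have the form (4).*

## 4. Related Work

We compare the proof with the earlier arguments closest to it.

First, the characterization predates its use in clustering. It goes back to Savage [12], and for vectors of expectations to Osband and Reichelstein [10]. Banerjee, Guo and Wang [3] proved it for smooth losses on $\mathbb{R}^d$ whose unique minimizer is the mean. Their proof shows that $F_y(x,y)=H(y)(y-x)$ for a matrix $H(y)$, and then that $H$ is a Hessian. The same route, known as Osband's principle, is developed by Fissler and Ziegel [6] and is the one followed in the recent account of Navas [9]. The one-dimensional proof in [13] also has this form: it perturbs two points in opposite directions, computes a mixed derivative, and integrates twice. Our proof needs neither $H$ nor any integration, because $\phi=F(\cdot,0)$ is read off from $F$. Our sufficiency argument is the standard one [4].

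Second, Abernethy and Frongillo [1] treated general linear properties of distributions under a differentiability assumption. Frongillo and Kash [7] removed that assumption by studying the optimal expected score as a convex function on distributions, together with its subgradients. These are the closest results to ours, and they apply in settings more general than the whole space $\mathbb{R}^d$ considered here. The constancy of $G(\cdot,0)$ is a special case of the principle underlying them: the difference in loss between two distributions with the same mean does not depend on the prediction. Our shortcut with $h=0$ is a three-point version of the first-order reasoning of [1, 13]. What we add is inequality (2), which yields this constancy directly, with no derivatives, spaces of distributions or subgradient calculus. We have not seen this argument elsewhere.

Finally, several ingredients are familiar from nearby problems. Summing optimality inequalities along a chain of reports is a standard device in mechanism design [11]. Equation (3) is Cauchy's functional equation up to a constant [2]. The closing step, in which an affine function is recognized as a tangent, also appears in Chodrow [5]. There $\phi$ is given, and the average cost at the mean is assumed to equal its Jensen gap. Heskes [8] obtains a related characterization from a bias-variance decomposition, by factoring a mixed derivative and integrating.

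## 5. Conclusions

We proved the main theorem of [13] in every dimension from one inequality between two three-point clusters. For a non-negative proximity function on $\mathbb{R}^d$ that vanishes on the diagonal, either differentiability in the data point or continuity in each variable makes fitting K-means equivalent to being a K-means distance. Under continuity in the data point alone, the same formula holds with a subgradient in place of the gradient.
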